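# Adaptive diagonal preconditioning solves linear programs in smoothed polynomial time under relative perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a rule that adapts the diagonal preconditioner of Pock and Chambolle to the movement of the iterates. We analyze the resulting primal-dual algorithm, with restarts and two small quadratic terms, on linear programs with equality constraints and nonnegative variables. Take any such program and multiply the nonzero matrix entries by independent random factors in $[1/2,2]$ with densities at most $\phi$. With probability $1-\rho$, if the perturbed program is solvable, the algorithm reaches KKT error $\varepsilon$ in a number of iterations that is polynomial in the dimension, $\phi$, $1/\rho$, and the logarithms of $1/\varepsilon$ and of the range of the data. The perturbation keeps all zeros, all orders of magnitude, the costs and the right-hand side. In the same model, fixed diagonal preconditioners computed from the matrix can need exponentially many iterations. The main step is to show that, with the same probability, diagonal scaling makes the KKT matrices along the regularized central path polynomially well conditioned.

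## 1. Introduction

In [12], Pock and Chambolle give every variable of the first-order primal-dual algorithm [6] its own step size. For the linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, their iteration reads

$$\begin{cases}x^+=\max\{0,\ x-\mathrm T(c+A^Ty)\}\\ y^+=y+\Sigma\,(A(2x^+-x)-b).\end{cases}\tag{2}$$

It converges if the positive diagonal matrices $\mathrm T,\Sigma$ satisfy $\|\Sigma^{1/2}A\mathrm T^{1/2}\|<1$, and such matrices can be read off the row and column sums of $|A|$. This preconditioner is now part of large-scale solvers such as PDLP [2].

It is much less clear how much diagonal preconditioning can achieve. With restarts, (2) converges linearly, but the rate involves a Hoffman constant that can be exponential in the input size [3]. Even for totally unimodular matrices, the bound of [9] is linear in the magnitude of $b$ and $c$. The first-order method of [8] depends only logarithmically on $b$ and $c$, but polynomially on a circuit imbalance of $A$, which can again be exponential.

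Polynomial bounds are known for the perceptron [5] and for matrix games [1] after adding Gaussian noise to every entry, and for (2) with restarts on dense random programs [16]. However, additive noise fills in all zeros and erases all small coefficients. It removes the irregular structure for which preconditioning was introduced.

In this work we use *relative* perturbations, a model already proposed by Spielman and Teng [14]. The data $\bar A,b,c$ are arbitrary, and

$$A_{ij}=\omega_{ij}\bar A_{ij},\qquad \omega_{ij}\in[\tfrac12,2]\ \text{independent, with densities at most }\phi. \tag{3}$$

For example, each nonzero entry may be randomized in its third significant digit. Sparsity and bad scaling survive, and so does the exponential behavior of (2) with a fixed preconditioner (Section 3.4).

Our main result, Theorem 3, is that an adaptive diagonal preconditioner removes this behavior. With probability $1-\rho$, if the perturbed program is solvable, the number of iterations is polynomial in $n+m$, $\phi$, $1/\rho$ and the logarithms of the accuracy and of the data range. An iteration costs a constant number of products with $A$ and $A^T$, and only a constant number of vectors is stored. To our knowledge, this is the first polynomial bound for an iteration of type (2) under relative perturbations. It is a smoothed bound in exact arithmetic, its degree is large, and we do not claim a polynomial bound for every matrix.

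The parts of the algorithm have precedents. PDLP updates one scalar weight from the movement of the iterates [2]. Weighted versions of the preconditioner, adjusted at restarts, are used in [11]. Our anchor term is that of the proximal point method [13]. Xiong and Freund [17] showed that rescaling by a central point can improve the complexity of (2), whereas we use central points only in the proofs. Lemma 5 is in the spirit of isolation lemmas [4] and of Wegner's estimate [15]. For a single sparse linear system, smoothed componentwise condition numbers were studied in [7].

Section 1.1 fixes the notation. Section 2 describes the algorithm and bounds its complexity, for every instance, by the *optimally scaled* condition number along the central path. Section 3 bounds this number in the model (3) and proves the lower bound. Section 4 lists open questions.

### 1.1. Preliminaries

We assume that $A$ has no zero row or column. Put $N=n+m$ and

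$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad q=\begin{pmatrix}c\\b\end{pmatrix},\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$

An index $k$ is *primal* if $k\le n$ and *dual* otherwise. Absolute values, maxima and inequalities of vectors and matrices are entrywise. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_Q^2=\langle Qz,z\rangle$.

For $\delta\ge0$ and $z$ with $x\ge0$, let $F_\delta(z)$ be the set of vectors

$$w=Mz+q+\delta z-s,$$

where $s_k\ge0$ and $s_kz_k=0$ for primal $k$, and $s_k=0$ for dual $k$. The operator $F_\delta$ is maximal monotone, with modulus of strong monotonicity $\delta$. The zeros of $F_0$ are the optimal primal-dual pairs of (1).

The *KKT error* of $z$ is $\operatorname{dist}(0,F_0(z))$. It is at most $\varepsilon$ exactly when $z$ is an optimal pair after a change of $(c,b)$ of norm at most $\varepsilon$.

From now on $0<\delta\le1$, and $z_\delta$ is the zero of $F_\delta$. We have $\|z_\delta\|\le\|q\|/\delta$. By monotonicity, $\|z_\delta\|\le\|z^*\|$ for every optimal pair $z^*$. If $w\in F_\delta(z)$ and $\|w\|\le\delta$, then $\|z-z_\delta\|\le1$, and hence

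$$\operatorname{dist}(0,F_0(z))\le\delta\,(2+\|z^*\|). \tag{4}$$

We let $U\ge2$ be an upper bound on $N$, $1/\delta$, all $|q_k|$, and $|A_{ij}|^{\pm1}$ for all nonzero entries. We write $L=\log_2U$. All constants in $O(\cdot)$ are absolute.

## 2. Adaptively preconditioned primal-dual algorithm

To a positive weight vector $p\in\mathbb R^N$ we associate the step sizes

$$D=\operatorname{diag}(\mathrm T,\Sigma),\qquad D_{kk}=\frac{p_k}{2\,(|M|p)_k}. \tag{5}$$

Up to the factor 2, constant weights give the preconditioner of [12, Lemma 2] with $\alpha=1$. Given an anchor $a=(a_x,a_y)$ and $\eta\in(0,1]$, we iterate

$$\begin{cases}x^+=((1+\eta)I+\delta\mathrm T)^{-1}\max\{0,\ x-\mathrm T(c+A^Ty)+\eta a_x\}\\ y^+=((1+\eta)I+\delta\Sigma)^{-1}\big(y+\Sigma(A(2x^+-x)-b)+\eta a_y\big).\end{cases}\tag{6}$$

For $\eta=\delta=0$ this is (2). In the proximal point form of [10], the step (6) says that

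$$e:=Q(z-z^+)\in F_\delta(z^+)+\eta D^{-1}(z^+-a),\qquad Q=\begin{pmatrix}\mathrm T^{-1}&-A^T\\-A&\Sigma^{-1}\end{pmatrix}. \tag{7}$$

**Algorithm.** Choose $\delta,\eta,\nu>0$. Set $a=0$ and $p=\nu\mathbf 1$, and repeat the following steps.

1. Starting at $a$, iterate (6) with the steps (5) until $|e|\le2\eta|M|p$. Call the last iterate $z$.
2. Put $w=e-\eta D^{-1}(z-a)\in F_\delta(z)$. If $\|w\|\le\delta$, return $z$.
3. Put $r=\max_k|z_k-a_k|/p_k$. If $r>1$, replace $p$ by $\max\{p,\ 2|z-a|/r\}$. Otherwise set $a=z$ and $p=\nu\mathbf 1$.

Thus we raise the weights of those variables that moved farthest relative to their weight. We call step 1 a *run*, and the consecutive runs with one anchor a *phase*.

**Lemma 1.** *For every $p>0$ we have $\|\Sigma^{1/2}A\mathrm T^{1/2}\|\le\frac12$. Let $\hat z$ be the zero of $F_\delta+\eta D^{-1}(\cdot-a)$. Then*

$$\|z^+-\hat z\|_Q\le\frac{\|z-\hat z\|_Q}{1+2\eta/3},\qquad\|a-\hat z\|_{D^{-1}}\le\|a-z_\delta\|_{D^{-1}}.$$

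*At the end of a run,*

$$|w|\le2\eta(1+r)|M|p,\qquad\langle w,z-a\rangle\le\tfrac\eta2\,p^T|M|p. \tag{8}$$

*Proof.* As in [12], the Cauchy–Schwarz inequality gives

$$|\langle Ax,y\rangle|^2\le\sum_{i,j}|A_{ij}|\frac{p_{n+i}}{p_j}x_j^2\ \sum_{i,j}|A_{ij}|\frac{p_j}{p_{n+i}}y_i^2=\tfrac14\|x\|^2_{\mathrm T^{-1}}\|y\|^2_{\Sigma^{-1}}.$$

This is the first claim, and it implies $\frac12D^{-1}\preceq Q\preceq\frac32D^{-1}$. By (7) and monotonicity,

$$\langle Q(z-z^+),z^+-\hat z\rangle\ge\tfrac{2\eta}3\|z^+-\hat z\|_Q^2,$$

which gives the contraction. The bound on $a-\hat z$ follows from $\langle D^{-1}(a-\hat z),\hat z-z_\delta\rangle\ge0$.

The first part of (8) follows from $D^{-1}p=2|M|p$. For the second, put $t=|z_k-a_k|$. Then $w_k(z_k-a_k)\le2\eta(|M|p)_k(t-t^2/p_k)$, and $t-t^2/p_k\le p_k/4$. □

### 2.1. Central points

A *barrier set* $S$ consists of all primal indices and at most one dual index. Primal indices have positive sign, and the dual index has a prescribed sign. There are $2m+1$ barrier sets.

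The *central point* of $S$ at level $\mu>0$ is the vector $z$ that has these signs and satisfies

$$Mz+q+\delta z=s,\qquad s_k=\mu/z_k\ \ (k\in S),\qquad s_k=0\ \ (k\notin S). \tag{9}$$

It exists and is unique, being the zero of a strongly monotone maximal operator. We call it *main* if $S$ has no dual index. We only use the levels $\mu=\theta^{2t}$, $t\in\mathbb Z$, where $\theta=1+1/(2\sqrt N)$.

The Jacobian of (9) is the KKT matrix $H=M+\Gamma$. Here $\Gamma$ is diagonal, with $\Gamma_k=\delta+\mu/z_k^2$ for $k\in S$ and $\Gamma_k=\delta$ otherwise. We write

$$G=H^{-1},\qquad h_k=G_{kk}.$$

**Lemma 2.** *At every central point the following hold.*

*(i) $\sum_l\Gamma_lG_{lk}^2=\sum_l\Gamma_lG_{kl}^2=h_k$. In particular $h_k\le1/\Gamma_k$ and*

$$|G_{kl}|\le\min\big\{\sqrt{h_k/\Gamma_l},\ \sqrt{h_l/\Gamma_k}\big\}. \tag{10}$$

*(ii) If one of $k,l$ is primal and the other dual, then $G_{kl}=-G_{lk}$. Otherwise $|G_{kl}|\le\sqrt{h_kh_l}$.*

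*(iii) $\|z\|+\|s\|\le U^{O(1)}(1+\sqrt\mu)$ and $h_k\ge U^{-O(1)}\min\{1,\mu^2\}$.*

*Proof.* From $H+H^T=2\Gamma$ we get $G^T\Gamma G=G\Gamma G^T=\frac12(G+G^T)$, which gives (i).

With $J=\operatorname{diag}(I_n,-I_m)$ we have $JHJ=H^T$, hence $JGJ=G^T$. So the mixed entries of $G$ are antisymmetric, and its two diagonal blocks are symmetric and positive definite. This gives (ii).

Multiplying (9) by $z$ gives $\delta\|z\|^2+\langle q,z\rangle=|S|\mu$. This bounds $z$, and then (9) bounds $s$. Since $\Gamma_k=\delta+s_k^2/\mu$, we get $\|H\|\le U^{O(1)}(1+1/\mu)$. Finally, (i) gives $h_k\ge\delta/\|H\|^2$. □

Let $z$ be the central point of $(S,\mu)$. The central point $z'$ of $(S',\mu')$ is a *successor* of $z$ in either of two cases:

- (a) $S'=S$ and $\mu'=\theta^2\mu$.
- (b) $z$ is main, $\mu'=\mu$, and $S'=S\cup\{i\}$, where $z_i\ne0$ and $i$ has the sign of $z_i$.

Primed quantities refer to $z'$.

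**Lemma 3.** *Let $z'$ be a successor of $z$. Then $\frac19\le\Gamma'_l/\Gamma_l\le9$ for $l\in S$, and for all $k$*

$$|z_k-z_k'|\le3\sqrt{\mu'h_k'}. \tag{11}$$

*In case (a), for all $k,l$,*

$$|G_{kl}-G'_{kl}|\le3\sqrt{h_kh_l'},\qquad h_k\le16h_k'. \tag{12}$$

*In case (b), put $\gamma=\mu/z_i'^2$. Then for all $l$*

$$|G_{il}-(1+\gamma h_i)G'_{il}|\le3\sqrt{h_ih_l'},\qquad h_i'\le16h_i,\qquad\gamma\le\mu/z_i^2. \tag{13}$$

*Proof.* Subtracting the two equations (9) gives $\langle z-z',s-s'\rangle=\delta\|z-z'\|^2\ge0$, that is,

$$\sum_l(z_ls_l'+z_l's_l)\le|S|\mu+|S'|\mu'.$$

For $l\in S$ put $\xi_l=\sqrt{\mu'/\mu}\,z_l/z_l'$ and $E_l=\xi_l+1/\xi_l-2\ge0$. The $l$-th summand equals $\sqrt{\mu\mu'}(E_l+2)$. In case (a) we obtain $\sum E_l\le N(\theta-1)^2=\frac14$. In case (b) we obtain $\sum E_l+z_i/z_i'\le1$, which also proves the bound on $\gamma$.

In both cases $\xi_l\in[\frac13,3]$. Since $\xi_l^2=(\Gamma_l'-\delta)/(\Gamma_l-\delta)$, the first claim follows. So does $|\Gamma_l'-\Gamma_l|\le3\sqrt{\Gamma_l\Gamma_l'}$ for $l\in S$.

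Next, $H'(z-z')=f$, where $f$ vanishes outside $S'$ and

$$z_l'f_l=z_l's_l+z_ls_l'-2\mu'\qquad(l\in S').$$

In case (a), $|z_l'f_l|\le\mu'(E_l+N^{-1/2})$. In case (b), $|z_l'f_l|=\mu E_l$ for $l\in S$, and $|z_i'f_i|\le2\mu$. Thus

$$\sum_l f_l^2/\Gamma_l'\le\sum_l(z_l'f_l)^2/\mu'\le9\mu'.$$

Now (11) follows from $z-z'=G'f$, the Cauchy–Schwarz inequality and Lemma 2(i).

Finally, $G-G'=G(\Gamma'-\Gamma)G'$. By the same two tools, the indices in $S$ contribute at most $3\sqrt{h_kh_l'}$ in absolute value to the entry $(k,l)$. In case (b), the index $i$ contributes $\gamma G_{ki}G'_{il}$. This proves the first inequalities in (12) and (13). On the diagonal they give $h_k\le h_k'+3\sqrt{h_kh_k'}$ and $h_i'\le h_i+3\sqrt{h_ih_i'}$, respectively, which imply the remaining bounds. □

### 2.2. Convergence of the algorithm

A positive vector $g$ is a *$\Lambda$-scaling* of a main central point if, for all $k,l$,

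$$g_kg_l|H_{kl}|\le1,\qquad|G_{kl}|\le\Lambda g_kg_l. \tag{14}$$

The smallest possible $\Lambda$ is the condition number of $H$, in the largest-entry norm, after the best symmetric diagonal scaling. The diagonal entries in (14) show that

$$\sqrt{h_k/\Lambda}\le g_k\le\Gamma_k^{-1/2}\le\delta^{-1/2}. \tag{15}$$

The algorithm does not know $g$. The next lemma shows that its weights nevertheless stay below a multiple of $g$.

**Lemma 4.** *Let $g$ be a $\Lambda$-scaling of the main central point at level $\mu$, with $\Lambda\ge1$, and put $B=43n\Lambda$. Suppose that $\eta\le1/(32N^2B^2)$, that $\nu\mathbf 1\le4B\sqrt\mu\,g$, and that a phase has an anchor with*

$$|a-z_\delta|\le40n\Lambda\sqrt\mu\,g.$$

*Then $p\le4B\sqrt\mu\,g$ throughout the phase, and the next anchor $z$ satisfies $|z-z_\delta|\le8n\Lambda\sqrt\mu\,g$.*

*Proof.* Define

$$\|z\|_\circ=\max_k\frac{|z_k|}{\sqrt\mu\,g_k},\qquad\|w\|_*=\sum_k\frac{g_k|w_k|}{\sqrt\mu}.$$

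Then $|\langle z,w\rangle|\le\mu\|z\|_\circ\|w\|_*$. By (14), $\|Gw\|_\circ\le\Lambda\|w\|_*$ and $\||M|p\|_*\le N^2\|p\|_\circ$.

Let $\bar z,\bar s$ be the vectors in (9), and let $w=Mz+q+\delta z-s\in F_\delta(z)$ be arbitrary. Then $H(z-\bar z)=w+f$, where $f$ vanishes on the dual indices and

$$\bar z_kf_k=\bar z_ks_k+z_k\bar s_k-2\mu\qquad(k\le n).$$

Moreover,

$$0\le\delta\|z-\bar z\|^2=\langle z-\bar z,w\rangle+n\mu-\sum_{k\le n}(\bar z_ks_k+z_k\bar s_k).$$

The summands are nonnegative, and $g_k\le\bar z_k/\sqrt\mu$ for $k\le n$ by (15). Hence $\|f\|_*\le3n+\langle z-\bar z,w\rangle/\mu$, and

$$\|z-\bar z\|_\circ\le\Lambda\big(3n+\|w\|_*+\langle z-\bar z,w\rangle/\mu\big). \tag{16}$$

Taking $w=0$ gives $\|z_\delta-\bar z\|_\circ\le3n\Lambda$. Therefore $\|a-\bar z\|_\circ\le B$.

Now let $z,w$ be the result of a run with $\|p\|_\circ\le4B$. By (8),

$$\|w\|_*\le8\eta(1+r)N^2B,\qquad\langle z-\bar z,w\rangle/\mu\le8\eta N^2B^2+B\|w\|_*.$$

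Inserting these bounds and the bound on $\eta$ into (16) gives

$$\|z-\bar z\|_\circ\le\Lambda\Big(3n+\frac14+\frac{1+r}2\Big)\le5n\Lambda\max\{1,r\}.$$

If $r>1$, then $\|2(z-a)/r\|_\circ\le2(5n\Lambda+B)\le4B$, so the new weights again satisfy $\|p\|_\circ\le4B$. If $r\le1$, then $\|z-z_\delta\|_\circ\le8n\Lambda$. □

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Suppose that every main central point with level in $[U^{-C_0},U^{C_0}]$ has a $\Lambda$-scaling, where $\Lambda\ge1$. Let $\nu=U^{-C_1}$ and $\eta\le10^{-9}N^{-4}\Lambda^{-2}$. Then the algorithm stops after*

$$O\big(N^{3/2}\,\eta^{-1}\log^4(U/\eta)\big)$$

*iterations of (6).*

*Proof.* Put $\Lambda_1=117\Lambda$ and $L_1=\log(U/\eta)$. We first join the given scalings by a slowly varying sequence.

Let $g$ be the given scaling at level $\theta^2\mu$. At level $\mu$, (12) gives $|G_{kl}|\le13\Lambda g_kg_l$, and $\Gamma$ is larger by a factor of at most 9. So $g/3$ is a $\Lambda_1$-scaling at level $\mu$. The conditions (14) are preserved by weighted geometric means. By (15) and Lemma 2(iii), we can therefore pass from $g/3$ to the given scaling at level $\mu$ through $O(L_1)$ $\Lambda_1$-scalings, changing each entry by a factor of at most 5 at a time.

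There are $O(\sqrt NL)$ levels, and $3\theta\le5$. We thus obtain $O(\sqrt NL_1^2)$ pairs $(\mu,g)$, leading from the highest level to the lowest, along which no entry of $\sqrt\mu\,g$ drops by more than a factor 5 in one step.

We apply Lemma 4, with $\Lambda_1$, to the $t$-th phase and the $t$-th pair. Its hypotheses hold for the following reasons.

- The condition on $\eta$ holds because $32(43\cdot117)^2<10^9$.
- By (15), $\Lambda_1g_k\ge\sqrt{h_k}$. By Lemma 2(iii) and $\|z_\delta\|\le\|q\|/\delta$, the first anchor $a=0$ is then admissible at the highest level if $C_0$ is large.
- For the same reason, the condition on $\nu$ holds at all levels if $C_1$ is large compared with $C_0$.
- The conclusion for one phase gives the condition on the anchor for the next.

If the phase of the last pair is reached, it ends with

$$|w|\le4\eta|M|p\le16\eta B\sqrt{\mu/\delta}\,|M|\mathbf 1,\qquad\mu\le\theta^2U^{-C_0}.$$

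For large $C_0$ this gives $\|w\|\le\delta$, and the algorithm stops.

Each run with $r>1$ doubles a weight, and all weights stay between $\nu$ and $(U/\eta)^{O(1)}$. So a phase has $O(NL_1)$ runs. In each run, the entries of $D^{\pm1}$, the distance $\|a-z_\delta\|$ and the inverse stopping tolerances are at most $(U/\eta)^{O(1)}$. By Lemma 1, a run takes $O(L_1/\eta)$ iterations. Multiplying the three counts proves the theorem. □

**Remark 1.** Theorem 1 involves no randomness. The scalings in its hypothesis may depend on $b$ and $c$ and may be unrelated at different levels.

## 3. Relative perturbations

We now let $A$ follow (3), and we choose $U$ so that it is valid for all $\omega$ and also bounds $\phi$ and $1/\rho$. The difficulty is that $\Gamma$ depends on $A$ through the central point. So $H$ is not a fixed matrix plus independent noise, and the program might select a badly conditioned submatrix of $A$ among exponentially many.

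We control the diagonal of $G$ by a monotonicity argument. The other entries are then recovered from the diagonals at higher levels.

### 3.1. The diagonal of the inverse

At a central point $z$, define the *mass* of a matrix entry and of an index by

$$W_{kl}=|M_{kl}z_kz_l|,\qquad W_k=\max_lW_{kl}.$$

By Lemma 2(iii), there is an absolute constant $C_2\ge C_0$ such that all masses at main central points of level at most $U^{C_0}$ are at most $U^{C_2}$.

**Lemma 5.** *There is a number $\beta$ with $L\le\beta=O(N^{7/2}\phi L^2/\rho)$ such that, with probability at least $1-\rho$, the following holds for all barrier sets and all levels in $[U^{-C_0},U^{C_2}]$. No coordinate of the central point vanishes, and for all $k$*

$$h_k\le\beta z_k^2/W_k. \tag{17}$$

*Proof.* Fix a barrier set, a level, and a nonzero entry $t=M_{kl}=-M_{lk}$, with $k$ primal and $l$ dual. Condition on all other entries. By the implicit function theorem, the central point is a smooth function of $t$. Differentiating (9) gives

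$$\dot z_k=-z_lh_k+z_kG_{kl},\qquad\dot z_l=-z_lG_{lk}+z_kh_l.$$

Consider the ratio $\alpha=z_l/z_k$. Since $G_{lk}=-G_{kl}$, the off-diagonal terms cancel in its derivative:

$$\dot\alpha=h_l+\alpha^2h_k>0. \tag{18}$$

So $\alpha$ is increasing in $t$. By Lemma 2(iii) and $z_k=\mu/s_k$, we have $|\alpha|\le U^{O(1)}$ and $\dot\alpha\ge U^{-O(1)}$.

Call $t$ *bad* if $|t|\dot\alpha>\beta|\alpha|$. We measure sets of $t$ by the Lebesgue measure of the corresponding factors $\omega$, for which $|d\omega|\le2|dt|/|t|$. By the lower bound on $\dot\alpha$, there is $\alpha_0=U^{-O(1)}/\beta$ such that the set where $|\alpha|<\alpha_0$ has measure at most $1/\beta$. By monotonicity, the remaining bad set has measure at most

$$\frac2\beta\int_{|\alpha|\ge\alpha_0}\frac{\dot\alpha}{|\alpha|}\,dt=O\Big(\frac{\log(U\beta)}\beta\Big).$$

Thus $t$ is bad with probability $O(\phi\log(U\beta)/\beta)$.

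There are at most $N^2$ entries, $2m+1$ barrier sets and $O(\sqrt NL)$ levels. For a suitable $\beta$ of the stated size, with probability at least $1-\rho$ none of these choices is bad. By (18), we then have

$$|M_{kl}|\,(h_lz_k^2+h_kz_l^2)\le\beta|z_kz_l|$$

for every nonzero entry. As $z_k>0$, this forces $z_l\ne0$. It also gives $h_k\le\beta z_k^2/W_{kl}$ and $h_l\le\beta z_l^2/W_{kl}$. Every index belongs to a nonzero entry, so the lemma follows. □

### 3.2. A diagonal scaling for every level

In this section we assume the event of Lemma 5, and we put $\Theta=36^2N\beta$. We first show that an entry hardly changes while the level stays well below its mass.

**Lemma 6.** *Let $z=z^{-1},z^0,\dots,z^v$ be central points, each a successor of the preceding one. Suppose that for $u\ge0$ the point $z^u$ has level $\mu_u=\theta^{2u}\mu$, in the range of Lemma 5. If $W_k\ge\Theta\mu_v$ at $z$, then for $0\le u\le v$*

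$$|z_k^u|\le2|z_k|,\qquad h_k^u\le4\beta z_k^2/W_k.$$

*Proof.* Choose $l$ with $W_{kl}=W_k$. Put $\lambda_u=(W^u_{kl})^{1/2}$ and $\epsilon_u=3\sqrt{\beta\mu_u}$. By (11), and (17) at $z^u$, both ratios $z_k^{u-1}/z_k^u$ and $z_l^{u-1}/z_l^u$ differ from 1 by at most $\epsilon_u/\lambda_u$. Hence $\lambda_{u-1}\le\lambda_u+\epsilon_u$. Moreover,

$$\sum_{u=0}^v\epsilon_u\le\frac{3\theta}{\theta-1}\sqrt{\beta\mu_v}\le9\sqrt{N\beta\mu_v}\le\frac{\lambda_{-1}}4.$$

It follows that $\lambda_u\ge\frac34\lambda_{-1}$ for all $u$, and that $\sum_u\epsilon_u/\lambda_u\le\frac13$. So $z_k/z_k^u$ and $z_l/z_l^u$ lie in $[\frac23,\frac32]$. Finally, (17) gives

$$h_k^u\le\frac{\beta|z_k^u|}{|M_{kl}z_l^u|}\le\frac{4\beta|z_k|}{|M_{kl}z_l|}=\frac{4\beta z_k^2}{W_k}.\qquad\square$$

**Theorem 2.** *In the model (3), with probability at least $1-\rho$, every main central point with level in $[U^{-C_0},U^{C_0}]$ has a $\Lambda$-scaling with*

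$$\Lambda=O(\sqrt N\beta^2)=O\big(N^{15/2}\phi^2L^4/\rho^2\big).$$

*It is given by*

$$g_k^{-2}=\max\{\Gamma_k,\kappa_k\},\qquad\kappa_k=\frac{W_k}{z_k^2}=\max_l\frac{|M_{kl}z_l|}{|z_k|}. \tag{19}$$

*Proof.* Clearly $g_k^2\Gamma_k\le1$ and $g_k^2g_l^2M_{kl}^2\le W_{kl}^2/(W_kW_l)\le1$. This is the first half of (14).

By (17) and Lemma 2(i), $h_k\le\beta g_k^2$ for all $k$. By Lemma 2(ii), it remains to bound $G_{ij}$ for a dual index $i$ and a primal index $j$.

*Step 1: two easy cases.* If $\kappa_j\le\Theta\Gamma_j$, then $1/\Gamma_j\le\Theta g_j^2$, and (10) gives $|G_{ij}|\le\sqrt{\beta\Theta}\,g_ig_j$. If $\kappa_i\le2\beta\delta$, then (10) gives $|G_{ij}|\le\sqrt2\beta\,g_ig_j$ in the same way. So assume that neither holds. Then

$$g_i^{-2}=\kappa_i,\qquad g_j^{-2}=\kappa_j,\qquad W_j>\Theta\mu.$$

The dual block of $G$ is the inverse of the positive definite matrix $\delta I+A\,\Gamma_x^{-1}A^T$, where $\Gamma_x$ is the primal block of $\Gamma$. Therefore

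$$\frac{\kappa_i}\beta\le\frac1{h_i}\le\delta+\sum_{l\le n}\frac{M_{il}^2z_l^2}\mu\le\delta+\frac{n\kappa_iW_i}\mu.$$

Since $\delta<\kappa_i/(2\beta)$, we obtain

$$W_i\ge\frac\mu{2n\beta}. \tag{20}$$

*Step 2: an auxiliary path.* Add $i$ to the barrier set, with the sign of $z_i$. Let $z^u$ be the central point of this set at level $\mu_u=\theta^{2u}\mu$. We claim that

$$h_j^0\le4\beta g_j^2,\qquad|G^0_{ij}|=O(\sqrt NL\beta)\,g_ig_j. \tag{21}$$

The first bound is Lemma 6 with $v=0$. For the second we distinguish two cases.

Suppose that $W_i<\Theta\mu$. Then $|z_i|=g_i\sqrt{W_i}\le g_i\sqrt{\Theta\mu}$. By (11) and (13), $|z_i^0-z_i|\le12g_i\sqrt{\beta\mu}$. Hence $|z_i^0|\le2g_i\sqrt{\Theta\mu}$, and $1/\Gamma_i^0\le4\Theta g_i^2$. Now (10) gives $|G_{ij}^0|\le4\sqrt{\beta\Theta}\,g_ig_j$.

Suppose that $W_i\ge\Theta\mu$. Let $k\in\{i,j\}$ be the index of smaller mass, and let $v\ge0$ be the largest integer with $\Theta\mu_v\le W_k$. Then $\mu_v\le U^{C_2}$ and $v=O(\sqrt NL)$. Lemma 6 applies to both indices and gives

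$$h_i^u\le4\beta g_i^2,\qquad h_j^u\le4\beta g_j^2\qquad(0\le u\le v).$$

At the last level, the barrier term of the index $k$ is large. Indeed, by Lemma 6 and the maximality of $v$,

$$\Gamma_k^v\ge\frac{\mu_v}{4z_k^2}\ge\frac{W_k}{4\theta^2\Theta z_k^2}\ge\frac1{9\Theta g_k^2}.$$

So (10) gives $|G^v_{ij}|\le6\sqrt{\beta\Theta}\,g_ig_j$. By (12), each of the $v$ steps from $z^v$ back to $z^0$ changes this entry by at most $12\beta g_ig_j$. This proves (21).

*Step 3: removing the extra barrier.* By (13),

$$|G_{ij}|\le|G_{ij}^0|+\gamma h_i|G_{ij}^0|+3\sqrt{h_ih_j^0}.$$

The last term is at most $6\beta g_ig_j$. By (13) and (20), $\gamma\le\mu\kappa_i/W_i\le2n\beta/g_i^2$. Since $\Gamma_i^0\ge\gamma$, the bound (10) shows that the middle term is at most

$$h_i\sqrt{\gamma h_j^0}\le\sqrt{8n}\,\beta^2g_ig_j.$$

Together with (21) and $L\le\beta$, this gives $|G_{ij}|=O(\sqrt N\beta^2)\,g_ig_j$. □

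**Remark 2.** Up to a factor $2N$, the numbers $1/\kappa_k$ are the step sizes (5) for $p=|z|$. So the good scaling is the preconditioner of [12], weighted by the central point and capped at $1/\Gamma_k$.

### 3.3. Complexity of linear programming

**Theorem 3.** *Let $\bar A,b,c$ be arbitrary, with no zero row or column in $\bar A$. Let $A$ follow (3), and let $\varepsilon,\rho\in(0,1)$. Let $U_0\ge2$ bound $N$, $\phi$, $1/\rho$, $1/\varepsilon$, all $|b_i|$ and $|c_j|$, and $|\bar A_{ij}|^{\pm1}$ for all nonzero entries. There are parameters $\delta,\eta,\nu$, depending only on $N,\phi,\rho,U_0$, such that with probability at least $1-\rho$ both of the following hold.*

*(i) The algorithm stops after a number of iterations bounded by a fixed polynomial in $N$, $\phi$, $1/\rho$ and $\log U_0$.*

*(ii) If (1) has an optimal solution, the output has KKT error at most $\varepsilon$.*

*Proof.* We first bound the size of a solution. Consider a square submatrix whose support contains a perfect matching. All other square submatrices are singular. Order it so that a fixed matching is the diagonal, and let $\Delta_0=1,\Delta_1,\dots$ be its leading principal minors.

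The minor $\Delta_t$ is an affine function of the $t$-th diagonal entry, with slope $\Delta_{t-1}$. So for $\zeta>0$, the event $|\Delta_t|<\zeta|\Delta_{t-1}|$ has probability at most $2\zeta\phi U_0$. Take $\zeta=\rho/(2^{N+2}N\phi U_0)$. By a union bound, with probability at least $1-\rho/2$ every nonsingular square submatrix has determinant at least $\zeta^N$ in absolute value.

A solvable program has a basic optimal pair $z^*$. On this event, Cramer's rule gives

$$\|z^*\|\le R:=N\cdot N!\,(2U_0/\zeta)^N.$$

Put $U=U_0(2+R)$ and $\delta=1/U$, so that $L=O(N^2+N\log U_0)$. Take $\Lambda$ from Theorem 2 with $\rho/2$ in place of $\rho$. Choose $\nu$ and the largest admissible $\eta$ as in Theorem 1. With probability at least $1-\rho$ both events hold. Then the algorithm stops after

$$O\big(N^{11/2}\Lambda^2L^4\big)=O\big(N^{41/2}(\phi/\rho)^4L^{12}\big)$$

iterations, and (ii) follows from (4). □

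**Remark 3.** We have not tried to reduce the exponents. If a bound $R$ on an optimal pair is known, one can take $L=O(\log(U_0(2+R)))$. Inequality constraints are covered, because perturbing the coefficient of a slack variable only rescales that variable. Free primal variables are not covered, because splitting them creates dependent entries.

### 3.4. A remark on fixed preconditioners

The perturbation alone does not make (2) polynomial. For an integer $\ell\ge1$ put $\zeta=2^{-\ell}$ and

$$\bar A=\begin{pmatrix}1&\zeta&-1&0\\\zeta&1&0&-1\end{pmatrix}.$$

Consider two programs with this matrix. The first has $b=(1,0)$ and $c=(8/\zeta,1,0,0)$. The second has $b=(0,1)$ and $c=(1,8/\zeta,0,0)$. Both are solvable for every $\omega$. For fixed $\phi,\rho,\varepsilon$, the bound of Theorem 3 is polynomial in $\ell$.

**Proposition 1.** *Let $A$ be obtained from $\bar A$ with any factors $\omega_{ij}\in[\frac12,2]$, and let $\mathrm T,\Sigma$ be any positive diagonal matrices with $\|\Sigma^{1/2}A\mathrm T^{1/2}\|\le\frac12$. For one of the two programs, and every constant $\lambda>0$, the iteration (2) with steps $\mathrm T/\lambda$ and $\lambda\Sigma$, started at $0$, needs at least $2^\ell/6$ steps to reach KKT error $1/20$. This remains true if convex combinations of earlier points may be formed at any time, as in averaging and restarting.*

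*Proof.* The norm condition gives $\tau_1\sigma_1\le1$ and $\tau_2\sigma_2\le1$. Hence $\tau_2\sigma_1\le1$ or $\tau_1\sigma_2\le1$. These products do not depend on $\lambda$, so we take $\lambda=1$. By symmetry we assume $\tau_2\sigma_1\le1$ and consider the first program.

The map (2) is nonexpansive in $\|\cdot\|_Q$. It sends $0$ to $(0,-\Sigma b)$, which has $Q$-norm $\sqrt{\sigma_1}$. By induction, every point available after $k$ steps has $\|z\|_Q\le k\sqrt{\sigma_1}$. Since $Q\succeq\frac12\operatorname{diag}(\mathrm T,\Sigma)^{-1}$, such a point satisfies

$$x_2\le k\sqrt{2\tau_2\sigma_1}\le\sqrt2\,k.$$

Now let $z$ have KKT error at most $\frac1{20}$, and put $\pi=-y$. The dual constraints of columns 3 and 4 give $\pi\ge-\frac1{10}$. The dual constraint of column 2 then gives $\pi_1\le\frac5{2\zeta}$ and $\pi_2\le\frac52$. So the slack of column 1 is at least

$$8/\zeta-5/\zeta-5\zeta-\tfrac1{20}>0,$$

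and therefore $x_1=0$. The first row now forces $x_2\ge1/(4\zeta)$. Hence $k\ge2^\ell/6$. □

The proposition does not cover rules that vary $\lambda$ during the iteration, or fixed diagonal matrices tuned to $b$ and $c$.

## 4. Conclusion

We have shown that reweighting the preconditioner of [12] gives the primal-dual algorithm polynomial smoothed complexity for linear programs of the form (1), under perturbations that preserve sparsity and scaling. Two facts are responsible. The algorithm competes, up to polynomial factors, with the best diagonal scaling at each level of the central path. Ill conditioning that no such scaling removes is unlikely to survive a small relative change of the matrix entries.

Several questions remain open. The degree of our polynomial is far too large to predict running times, and we report no experiments. We have not treated free variables or general separable convex objectives. It would also be useful to leave structural entries, such as those of an incidence matrix, unperturbed.
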